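\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Direct Proof of Closed-loop Guarantees for Continuous-Time Value Iteration with Small Relative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Moreno-Mora and Streif recently proved that inexact value iteration in continuous time yields a sampled-data controller that is stabilizing on a sublevel set of the last iterate, and they bounded its cost. Their theorem requires small relative errors, a lower bound on the cost of one horizon, mild regularity of the iterate, linear growth of the dynamics, and confinement of the relevant trajectories. This note gives a simpler, self-contained proof of the whole theorem under the same hypotheses. Stability is read off from three elementary inequalities, starting from the sampled state of least norm visited so far. No Lyapunov theorem is invoked, and no comparison functions for the iterate are constructed. The argument also shows that the growth condition can be dropped when the origin is interior to the domain of the iteration.
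\end{abstract}

\section{Introduction}

Value iteration (VI) approximates an infinite-horizon optimal cost by solving a sequence of short-horizon problems. In practice, each step is inexact and only finitely many steps are taken, so guarantees are needed for the controller obtained from an imperfect iterate. In discrete time, relaxed dynamic programming turns errors proportional to the stage cost into performance bounds \cite{lincoln2006,gruene2008}. Approximation errors are analyzed in \cite{heydari2016}, and stopping criteria for exact VI in \cite{granzotto2026}.

For continuous time, such guarantees are given by Moreno-Mora and Streif \cite[Thm.~1]{source}, whose proof is the only earlier one known to us. It first derives a decrease inequality for the iterate and sums it. It then encloses the iterate between two class-$\mathcal{K}$ functions and appeals to the discrete-time Lyapunov theorem \cite[Ch.~2]{gruene2017}, which supplies the $\mathcal{KL}$ function. The result is carried over to all times by an input-energy estimate and the inequalities of Cauchy--Schwarz and Gr\"onwall. Finally, a backward induction based on the optimality principle compares the approximate iterates with the exact ones.

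This note keeps the first step and simplifies the rest. The total closed-loop cost is bounded, so among many samples one must be close to the origin. The iterate is small at that sample, and it bounds all cost incurred afterwards. A small cost, in turn, forces a small state. Each of these statements is one inequality, and together they give the stability estimate with the fixed $\mathcal{KL}$ function $\beta(s,t)=s/(1+t)$. The Lyapunov theorem and both bounds on the iterate thereby become unnecessary. The behavior between samples takes one completed square and one integration, and suboptimality takes a telescoping sum in which the exact iteration plays no role. We obtain \cite[Thm.~1]{source} in full as Theorem~\ref{thm:main}, without relying on any cited result. If the origin is interior to the domain, its growth hypothesis can moreover be removed (Corollary~\ref{crl:nogrowth}).

Locating a small state by averaging a bounded cost is a classical idea. It is used in predictive control \cite{grimm2005}, and it is closely related to the integral and summability criteria for uniform asymptotic stability in \cite{teel2002,teel2010} and to the output stability criterion in \cite[Thm.~1]{karafyllis2020}. What is added here is its use to shorten the proof in \cite{source}. From \cite{source} we take, besides the first step, the integral average that turns a monotone function into a continuous one.

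\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. The class $\mathcal{KL}$ consists of the continuous functions on $[0,\infty)^2$ that belong to $\mathcal{K}$ in the first argument and tend monotonically to $0$ in the second. We set $\sup\emptyset\coloneqq0$.

\section{Problem Setup and Preliminaries}

The setting is that of \cite{source}. The plant and the stage cost are
\begin{equation*}
    \dot x=f(x,u),\qquad \ell(x,u)=Q(x)+u^\top Ru,
\end{equation*}
where $x\in\R^d$, $u\in\R^m$, $f$ and $Q\geq0$ are continuous, $f(0,0)=0$, and $R\succ0$. Let $x_u(\cdot;x)$ be the locally absolutely continuous solution starting at $x$ under the input $u(\cdot)$. As in \cite{source}, solutions and the minimizers named below are taken to exist, and inputs may be restricted, shifted, and concatenated. For a horizon $T>0$, define
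\begin{align*}
    L(x,u)&\coloneqq\int_0^T\ell\bigl(x_u(\tau;x),u(\tau)\bigr)\,d\tau,\\
    J_\infty(x,u)&\coloneqq\int_0^\infty\ell\bigl(x_u(\tau;x),u(\tau)\bigr)\,d\tau,
\end{align*}
and let $V_1(x)$ and $V_\infty(x)$ be their respective infima over $u(\cdot)$.

\subsection*{Value iteration in continuous time}
Fix a bounded set $\Omega\subseteq\R^d$. The iterates $\hat V_j:\R^d\to\R$ satisfy $\hat V_0\equiv0$ and, for $x\in\Omega$,
\begin{equation}
\label{eq:vi}
    \hat V_{j+1}(x)=\min_{u(\cdot)}\bigl[L(x,u)+\hat V_j(x_u(T;x))\bigr]+e_j(x),
\end{equation}
where $e_j$ is the approximation error. Let $\hat k_j(\cdot;x)$ be a minimizer. With $t_n\coloneqq nT$, the sampled-data controller $\kappa_i$ is given by
\begin{equation*}
    u(t)=\hat k_i\bigl(t-t_n;x(t_n)\bigr),\quad t\in[t_n,t_{n+1}),\quad n\geq0.
\end{equation*}

\begin{asm}
\label{asm:V1}
For some $\alpha_1\in\mathcal{K}$, we have $V_1(x)\geq\alpha_1(\norm{x})$ on $\Omega$.
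\end{asm}

Under this assumption, every input satisfies
\begin{equation}
\label{eq:lower}
    \alpha_1(\norm{x})\leq V_1(x)\leq L(x,u),\quad x\in\Omega.
\end{equation}
No positive lower bound on $Q$ is needed.

\section{Main Results}

\subsection{Asymptotic stability}

We begin with the estimate used for the comparison with $V_\infty$. It is a version of \cite[Lem.~1]{source} for arbitrary inputs, which shows that optimality is irrelevant to it.

\begin{lem}
\label{lem:telescope}
Let $c_e\geq0$ and $e_j\leq c_eV_1$ on $\Omega$ for $0\leq j<i$. If an input $v$ satisfies $z_k\coloneqq x_v(t_k;x)\in\Omega$ for $0\leq k<i$, then
\begin{equation*}
    \hat V_i(x)\leq(1+c_e)\int_0^{iT}\ell\bigl(x_v(\tau;x),v(\tau)\bigr)\,d\tau.
\end{equation*}
\end{lem}

\begin{proof}
Insert $v_k\coloneqq v(t_k+\cdot)$ as a candidate in \eqref{eq:vi} at $z_k$. Since $V_1(z_k)\leq L(z_k,v_k)$,
\begin{equation*}
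    \hat V_{i-k}(z_k)-\hat V_{i-k-1}(z_{k+1})\leq(1+c_e)L(z_k,v_k).
\end{equation*}
Sum over $0\leq k<i$ and use $\hat V_0\equiv0$.
\end{proof}

The following is \cite[Thm.~1]{source}, with $\beta$ now specified.

\begin{thm}
\label{thm:main}
Let Assumption~\ref{asm:V1} hold, let $i\geq1$ and $r>0$, and put $\mathcal{B}_r\coloneqq\{x\in\Omega:\hat V_i(x)\leq r\}$. Assume the following.
\begin{itemize}
\item[(a)] There are $c_e,c_\delta\geq0$ with $\mu\coloneqq1-c_e-c_\delta>0$ such that, on $\Omega$,
\begin{align*}
    |\hat V_{i+1}(x)-\hat V_i(x)|&\leq c_\delta L\bigl(x,\hat k_i(\cdot;x)\bigr),\\
    |e_i(x)|&\leq c_eV_1(x).
\end{align*}
\item[(b)] The iterate $\hat V_i$ is bounded on $\Omega$, and $\hat V_i(x)\to\hat V_i(0)=0$ as $x\to0$.
\item[(c)] The arcs $x_{\hat k_i}([0,T];x)$, $x\in\Omega$, lie in a compact set $\mathcal{X}$, and those with $x\in\mathcal{B}_r$ end in $\Omega$.
\item[(d)] For some $L_f>0$, $\norm{f(x,u)}\leq L_f(\norm{x}+\norm{u})$ on $\mathcal{X}\times\R^m$.
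\end{itemize}
Then, with the $\mathcal{KL}$ function $\beta(s,t)\coloneqq s/(1+t)$, there is $\gamma\in\mathcal{K}$ such that the closed loop under $\kappa_i$ from any $x_0\in\mathcal{B}_r$ satisfies
\begin{align}
    \norm{x(t)}&\leq\gamma\bigl(\beta(\norm{x_0},\lfloor t/T\rfloor)\bigr),\quad t\geq0,\label{eq:stability}\\
    J_\infty(x_0,u)&\leq\hat V_i(x_0)/\mu.\label{eq:cost}
\end{align}
Suppose in addition that $e_j\leq c_eV_1$ on $\Omega$ for $j<i$, and that an optimal trajectory from $x_0$ for the problem on $[0,iT]$ with zero terminal cost lies in $\Omega$ at $t_1,\dots,t_{i-1}$. Then
\begin{equation}
\label{eq:subopt}
    J_\infty(x_0,u)\leq\frac{1+c_e}{1-c_e-c_\delta}\,V_\infty(x_0).
\end{equation}
\end{thm}

\begin{proof}
Write $x_k\coloneqq x(t_k)$, and let $L_k$ be the closed-loop cost on $[t_k,t_{k+1}]$.

\textit{Cost.}
If $x_k\in\mathcal{B}_r$, then \eqref{eq:vi} reads $\hat V_{i+1}(x_k)=L_k+\hat V_i(x_{k+1})+e_i(x_k)$. By (a) and $V_1(x_k)\leq L_k$,
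\begin{equation}
\label{eq:decrease}
    \mu L_k\leq\hat V_i(x_k)-\hat V_i(x_{k+1}).
\end{equation}
Together with (c), this gives $x_{k+1}\in\mathcal{B}_r$. Hence \eqref{eq:decrease} holds for all $k$, and $x(t)\in\mathcal{X}$ for all $t$. Because $\hat V_i$ is bounded on $\Omega$, \eqref{eq:decrease} makes $\sum_kL_k$ finite. Thus $x_k\to0$ by \eqref{eq:lower}, and $\hat V_i(x_k)\to0$ by (b). Summing \eqref{eq:decrease} from any index $k$ now yields
\begin{equation}
\label{eq:tail}
    \mu\sum_{j\geq k}L_j\leq\hat V_i(x_k)\leq r.
\end{equation}
The case $k=0$ is \eqref{eq:cost}.

\textit{Stability.}
Given $x_0\in\mathcal{B}_r$ and $t\geq0$, let $n\coloneqq\lfloor t/T\rfloor$ and $\sigma\coloneqq\norm{x_0}/(n+1)$, and let $y$ be a point of least norm among $x_0,\dots,x_n$. With $\lambda\coloneqq\lambda_{\min}(R)$ and $a\coloneqq2L_f+L_f^2/\lambda$, we claim
\begin{align}
    \norm{y}\,\alpha_1(\norm{y})&\leq r\sigma/\mu,\label{eq:A}\\
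    \alpha_1(\norm{x_n})\leq L_n&\leq\hat V_i(y)/\mu,\label{eq:B}\\
    \norm{x(t)}^2&\leq e^{aT}\bigl(\norm{x_n}^2+L_n\bigr).\label{eq:C}
\end{align}
Indeed, \eqref{eq:lower} and \eqref{eq:tail} give $(n+1)\alpha_1(\norm{y})\leq\sum_{k\leq n}L_k\leq r/\mu$, and multiplying by $\norm{y}\leq\norm{x_0}$ proves \eqref{eq:A}. They also give \eqref{eq:B}, since the sum in \eqref{eq:tail} that starts at $y$ contains $L_n$. Finally, (d) and $2L_f\norm{x}\norm{u}\leq L_f^2\norm{x}^2/\lambda+\lambda\norm{u}^2$ imply
\begin{equation*}
    \tfrac{d}{d\tau}\norm{x}^2=2x^\top f(x,u)\leq a\norm{x}^2+\ell(x,u)
\end{equation*}
almost everywhere. Multiplying by $e^{-a(\tau-t_n)}\leq1$ and integrating over $[t_n,t]$ proves \eqref{eq:C}.

Now take any sequence of pairs $(x_0,t)$ along which $\sigma\to0$. Then $y\to0$ by \eqref{eq:A}, so $L_n\to0$ and $x_n\to0$ by \eqref{eq:B} and (b), so $x(t)\to0$ by \eqref{eq:C}. In other words, the nondecreasing function
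\begin{equation*}
    \varphi(s)\coloneqq\sup\{\norm{x(t)}:x_0\in\mathcal{B}_r,\ t\geq0,\ \sigma\leq s\},
\end{equation*}
which is bounded because $\mathcal{X}$ is, tends to $0$ as $s\downarrow0$. Since $\norm{x(t)}\leq\varphi(\sigma)$, any majorant $\gamma\in\mathcal{K}$ of $\varphi$ satisfies \eqref{eq:stability}. One such majorant is $\gamma(s)\coloneqq s+\int_1^2\varphi(\theta s)\,d\theta$: the integral is nondecreasing in $s$, lies between $\varphi(s)$ and $\varphi(2s)$, and for $s>0$ equals the continuous function $s^{-1}\int_s^{2s}\varphi$.

\textit{Suboptimality.}
As $\ell\geq0$, the optimal cost on $[0,iT]$ is at most $V_\infty(x_0)$. Lemma~\ref{lem:telescope}, applied to the input attaining it, gives $\hat V_i(x_0)\leq(1+c_e)V_\infty(x_0)$. Inserting this into \eqref{eq:cost} proves \eqref{eq:subopt}.
\end{proof}

\begin{rem}
The choice of $\beta$ does not assert decay at the rate $1/t$, since $\gamma$ may be steep near zero. The proof is nevertheless quantitative. If $\alpha_1$ is unbounded and $\hat V_i(x)\leq\overline\alpha(\norm{x})$ on $\mathcal{B}_r$ for a known $\overline\alpha\in\mathcal{K}$, then \eqref{eq:A}--\eqref{eq:C} allow the choice
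\begin{equation*}
    \gamma(s)=e^{aT/2}\sqrt{\bigl(\alpha_1^{-1}(\rho(s))\bigr)^2+\rho(s)},
\end{equation*}
where $\rho(s)\coloneqq\overline\alpha\bigl(\psi^{-1}(rs/\mu)\bigr)/\mu$ and $\psi(s)\coloneqq s\,\alpha_1(s)$.
\end{rem}

\subsection{Stability without the growth bound}

Inequality \eqref{eq:lower} applies to every time window of length $T$ that starts at a state in $\Omega$, whether or not it is aligned with the sampling instants. When $\Omega$ is a neighborhood of the origin, as in both examples of \cite{source}, this observation replaces the differential inequality.

\begin{crl}
\label{crl:nogrowth}
If the origin is an interior point of $\Omega$, then Theorem~\ref{thm:main} remains true without hypothesis (d).
\end{crl}

\begin{proof}
Hypothesis (d) entered only through \eqref{eq:C}, which served to pass from $\hat V_i(y)\to0$ to $x(t)\to0$. Let $\varepsilon>0$ be so small that $\Omega$ contains the closed ball of radius $\varepsilon$ about the origin, and suppose $\norm{x(t)}\geq\varepsilon$. Since $x(\cdot)$ is continuous and $x_k\to0$, there is $t'\geq t$ with $\norm{x(t')}=\varepsilon$. By \eqref{eq:lower} at $x(t')$ and \eqref{eq:tail} at $y$,
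\begin{equation*}
    \alpha_1(\varepsilon)\leq\int_{t'}^{t'+T}\ell\bigl(x(\tau),u(\tau)\bigr)\,d\tau\leq\sum_{j\geq n}L_j\leq\frac{\hat V_i(y)}{\mu}.
\end{equation*}
Therefore $\norm{x(t)}<\varepsilon$ whenever $\hat V_i(y)<\mu\alpha_1(\varepsilon)$.
\end{proof}

\section{Conclusion}
Under the hypotheses of \cite[Thm.~1]{source}, the last iterate bounds the remaining closed-loop cost at every sample. Evaluating this bound at the initial state and at the smallest sample so far leads to asymptotic stability without a Lyapunov theorem, and a telescoping sum gives the comparison with the optimal cost. The growth condition on the dynamics matters only when the domain is not a neighborhood of the origin.

\end{document}
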